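# A Short Proof of the Finite Algorithm Theorem of Schochetman and Smith

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let (P) be the problem of minimizing a continuous cost over a compact set of continuous functions. Suppose that (P) is the limit of a sequence of such problems whose feasible regions decrease, whose costs increase, and whose errors in optimal value have known bounds tending to zero. Schochetman and Smith gave a stopping rule for this situation. They proved that, when (P) has a unique optimum, the rule is met after finitely many steps and certifies any prescribed accuracy on any prescribed compact set. We reprove this theorem, for the same rule and with the same constants, by reading the rule as a statement about a single sublevel set. Correctness is then one triangle inequality, and termination is one use of Cantor's intersection theorem. No convergence theory for optimal values or policies is needed. The argument also shows that uniqueness is necessary if the rule is to be met for every accuracy and every compact set. Short proofs of the accompanying convergence theorems for nets are included.

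**Keywords:** infinite horizon optimization, stopping rule, sublevel set, well-posedness

**AMS subject classification:** primary 90C48; secondary 49K40

## 1. Introduction

Let $Y$ be a compact space of continuous functions, $X$ a non-empty closed subset of $Y$, and $c$ a continuous real function on $Y$. The problem

$$\min_{x\in X} c(x) \qquad (P)$$

has an optimal solution, but its data may be infinite, as in production planning over an unbounded horizon. One therefore solves instead a succession of more tractable problems

$$\min_{x\in X_n} c_n(x), \qquad (P_n)$$

such as finite horizon truncations, and must decide when $n$ is large enough. This question has long been studied in connection with planning, solution and forecast horizons (see, e.g., Bean and Smith [1,2], Bès and Sethi [3], Schochetman and Smith [11], Lortz et al. [9]).

Schochetman and Smith [13] answered it for decreasing regions $X_n$ and increasing costs $c_n$, given bounds $a_n$ on the errors in optimal value. Their main result has two parts. If their Stopping Rule holds at some index, then all approximating optima from that index on have the required accuracy [13, theorem 4.6]. If $(P)$ has a unique optimum and $a_n\to0$, then the rule does hold at some index [13, theorem 4.7].

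In [13], the first part rests on three lemmas and an accumulation point argument. The second rests on value convergence, optimality of cluster points, a selection theorem from Schochetman and Smith [12], and a characterization of policy convergence. The two criteria of the rule are then verified separately, one of them by contradiction along a subsequence. We know of no later simplification.

The proof below dispenses with this chain. It works with the set

$$S_m=\{x\in X_m:\ c_m(x)\le c_m^*+2a_m\},$$

where $c_m^*$ is the optimal value of $(P_m)$. This set contains the optima of $(P)$ and of every $(P_n)$ with $n\ge m$. The rule with tolerance $\delta$ forces the diameter of $S_m$ below $\delta$, and it holds whenever that diameter is below $\delta/3$. So it is enough to see that $S_m$ becomes small, which follows from nestedness and compactness.

The ingredients are classical. Measuring well-posedness by the diameters of sublevel sets is due to Furi and Vignoli [7] (see also Dontchev and Zolezzi [6]), and the same idea underlies the moduli of uniqueness of Kohlenbach [8]. The compactness step is the one used to prove Dini's theorem. The model, the rule and the theorem belong to Schochetman and Smith. Our contribution is the reduction of their rule to the set $S_m$, and the proof that results.

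Section 2 fixes the model and treats value convergence, and section 3 treats policy convergence. The theorems of these two sections are known, and we prove them only so as to cover the general convergence results of [13] as well. Section 4 contains the main theorem and its entire proof, for which only the preceding definitions and the compactness of $Y$ are required. In section 5, we apply the theorem to show that its uniqueness hypothesis cannot be relaxed.

## 2. Formulation and convergence of optimal values

We adopt the model of [13]. Let $T$ be a $\sigma$-compact Hausdorff space, $(A,d)$ a metric space, and $C(T,A)$ the set of continuous maps from $T$ to $A$. For compact $Q\subseteq T$, put

$$d_Q(x,y)=\max_{t\in Q}d\big(x(t),y(t)\big),$$

with $d_\emptyset=0$. We give $C(T,A)$ the topology generated by these pseudometrics, that of uniform convergence on compacta. In particular, each $d_Q$ is a continuous function of the pair $(x,y)$.

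Given an equicontinuous, pointwise-closed family $E\subseteq C(T,A)$ and compact sets $Y_t\subseteq A$, the strategy space is

$$Y=\{y\in E:\ y(t)\in Y_t,\ \forall t\in T\},$$

which is assumed non-empty. Ascoli's theorem (Munkres [10, theorem 47.1]) states that an equicontinuous family whose values at each point lie in a compact set has compact closure in $C(T,A)$. Since $Y$ is pointwise-closed, it is closed, and therefore compact. For $G\subseteq Y$ and $\delta>0$, define the open subset

$$U_Q(G,\delta)=\{y\in Y:\ d_Q(x,y)<\delta\text{ for some }x\in G\}.$$

Let $(I,\preceq)$ be a directed set. For a net $\{G_i\}_I$ of subsets of $Y$, the set of cluster points is

$$\limsup_I G_i=\bigcap_{j\in I}\overline{\bigcup_{i\succeq j}G_i},$$

and $\liminf_I G_i$ consists of the points each of whose neighborhoods meets $G_i$ for all large $i$. If both sets equal $G$, then $G$ is the *Kuratowski limit* of the net.

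Throughout, $X$ and the $X_i$ are non-empty closed subsets of $Y$, and $X$ is the Kuratowski limit of $\{X_i\}_I$. The functions $c,c_i:Y\to\mathbb R$ are continuous, and $c_i\to c$ uniformly on $Y$. Problem $(P)$ minimizes $c$ over $X$, and problem $(P_i)$ minimizes $c_i$ over $X_i$. Their optimal values are $c^*$ and $c_i^*$. Their optimal sets, which are non-empty and compact, are $X^*$ and $X_i^*$.

The convergence theorems for nets come from the following standard fact.

**Lemma 2.1.** If an open set $V\subseteq Y$ contains $\limsup_I G_i$, then it contains $G_i$ for all large $i$.

*Proof.* The compact sets $\overline{\bigcup_{i\succeq j}G_i}\setminus V$ decrease along the directed set $I$ and have empty intersection. Hence one of them is empty. □

**Theorem 2.2** (Value convergence [13, theorems 2.8 and 2.9]). We have $\lim_I c_i^*=c^*$ and $\limsup_I X_i^*\subseteq X^*$.

*Proof.* Let $\varepsilon>0$. For all large $i$, the open set $\{c<c^*+\varepsilon\}$ meets $X_i$, because it meets $X$, and also $|c_i-c|\le\varepsilon$ on $Y$. For such $i$, we get $c_i^*\le c^*+2\varepsilon$, and so $X_i^*$ lies in the closed set $\{c\le c^*+3\varepsilon\}$. As $\varepsilon$ is arbitrary, $c\le c^*$ on $\limsup_I X_i^*$. This set is contained in $\limsup_I X_i=X$, and hence in $X^*$.

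By lemma 2.1, it follows that $X_i^*\subseteq\{c>c^*-\varepsilon\}$ for all large $i$. Thus $c_i^*\ge c^*-2\varepsilon$ for all large $i$ as well. □

*Remark.* Results of this type are standard in the theory of variational convergence; see Dal Maso [5] and Dontchev and Zolezzi [6].

## 3. Convergence of policies and approximation algorithms

The same lemma locates the approximating optima. Part (i) below is [13, theorem 2.10].

**Theorem 3.1** (Policy convergence).

(i) For each compact $Q\subseteq T$ and $\delta>0$, we have $X_i^*\subseteq U_Q(X^*,\delta)$ for all large $i$.

(ii) If $\limsup_I X_i^*=\{x^*\}$, then every selection $x_i\in X_i^*$ converges to $x^*$.

*Proof.* Apply lemma 2.1 to $G_i=X_i^*$. For (i), take $V=U_Q(X^*,\delta)$, as theorem 2.2 permits. For (ii), let $V$ be any open neighborhood of $x^*$. □

An algorithm visits only a sequence of problems. As in [13], we now assume that $I$ contains an increasing cofinal sequence, and we label its terms $n=1,2,\ldots$. Along this sequence, $X_n$ still converges to $X$, and $c_n$ to $c$.

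An *approximation algorithm* is a choice of non-empty closed sets $\mathcal A_n^*\subseteq X_n^*$, namely the optima actually produced when $(P_n)$ is solved. We write $\mathcal A_\infty^*=\limsup_n\mathcal A_n^*$.

## 4. Stopping Rule and finite termination

Fix an approximation algorithm, a compact set $Q\subseteq T$ and a tolerance $\delta>0$. The assumptions and the rule that follow are those of [13, section 4].

**Assumptions.**

(1) $X_n\subseteq X_m$ whenever $n\ge m$. Consequently, $X=\limsup_nX_n=\bigcap_nX_n$.

(2) $c_n\ge c_m$ on $X_n$ whenever $n\ge m$.

(3) Real numbers $a_n\ge c^*-c_n^*$ are given, for $n=1,2,\ldots$.

With the convention $\inf\emptyset=+\infty$, let

$$M_Q(\delta,m)=\inf\{c_m(x):\ x\in X_m\setminus U_Q(\mathcal A_m^*,\delta)\}.$$

**Stopping Rule.** The rule holds at $m$ if both of the following do.

(Policy Criterion) $\quad d_Q(u,v)<\delta/3$ for all $u,v\in\mathcal A_m^*$.

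(Value Criterion) $\quad M_Q(\delta/3,m)-c_m^*>2a_m$.

The algorithm solves $(P_1),(P_2),\ldots$ in turn. It *terminates* at the first $m$ at which the rule holds, and returns any element of $\mathcal A_m^*$.

**Theorem 4.1** (Finite algorithm). Suppose that assumptions (1)–(3) hold.

(i) If the Stopping Rule holds at $m$, then

$$d_Q(x,y)<\delta,\quad\forall x,y\in X^*\cup\mathcal A_\infty^*\cup\bigcup_{n\ge m}X_n^*.$$

(ii) Suppose that $a_n\to0$. If $X^*$ is a singleton, or more generally if $d_Q(x,y)<\delta/3$ for all $x,y\in X^*$, then the Stopping Rule holds at all sufficiently large $m$.

*Proof.* Define the compact sets

$$L_n(b)=\{x\in X_n:\ c_n(x)\le b\},\qquad S_m=L_m(c_m^*+2a_m).$$

By assumptions (1) and (2), $L_n(b)$ shrinks as $n$ increases or $b$ decreases, and $c_n(x)\uparrow c(x)$ for each $x\in X$. Hence $X^*\subseteq L_n(c^*)$, so that $c_n^*\le c^*$ for every $n$. Together with assumption (3), this gives $0\le c^*-c_m^*\le a_m$, and therefore

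$$L_m(c^*)\subseteq S_m\subseteq L_m(c^*+2a_m). \qquad (*)$$

The set $X_m\setminus U_Q(\mathcal A_m^*,\delta/3)$ is compact, so either it is empty or $c_m$ attains its infimum there. Thus the Value Criterion says exactly that this set misses $S_m$, that is,

$$S_m\subseteq U_Q(\mathcal A_m^*,\delta/3). \qquad (**)$$

(i) The closed set $L_m(c^*)$ contains $X^*$. It contains $X_n^*=L_n(c_n^*)$ for every $n\ge m$, and hence also $\mathcal A_\infty^*$. By $(*)$, the given points $x,y$ lie in $S_m$. By $(**)$, there are $u,v\in\mathcal A_m^*$ with $d_Q(x,u)<\delta/3$ and $d_Q(v,y)<\delta/3$. The Policy Criterion now yields

$$d_Q(x,y)\le d_Q(x,u)+d_Q(u,v)+d_Q(v,y)<\delta.$$

(ii) A point $x$ lying in $L_k(c^*+1/k)$ for every $k$ belongs to $X$ and satisfies $c(x)=\lim_kc_k(x)\le c^*$, so it belongs to $X^*$. By hypothesis, then, the decreasing compact sets

$$\{(x,y):\ x,y\in L_k(c^*+1/k),\ d_Q(x,y)\ge\delta/3\},\quad k=1,2,\ldots,$$

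have empty intersection. Hence one of them, say the $k$-th, is empty.

For all large $m$, we have $m\ge k$ and $2a_m\le1/k$, and so $S_m\subseteq L_k(c^*+1/k)$ by $(*)$. Any two points of $S_m$ are then at $d_Q$-distance less than $\delta/3$. Since $\emptyset\ne\mathcal A_m^*\subseteq S_m$, both the Policy Criterion and $(**)$ hold. □

*Remarks.* (a) Theorem 4.6 of [13] is part (i) with $x\in\mathcal A_n^*$ and $y\in\mathcal A_\infty^*$. Theorem 4.7 of [13] follows from the singleton case of part (ii). Thus, if $X^*=\{x^*\}$ and $a_n\to0$, the algorithm terminates and returns a strategy within $\delta$ of $x^*$ throughout $Q$. As in [13], finiteness refers to the number of subproblems solved and tested.

(b) Uniform convergence of the costs was not used. The proof needs only $c_n(x)\to c(x)$ for each $x\in X$. It also applies unchanged to any compact Hausdorff space $Y$ with a continuous pseudometric in place of $d_Q$.

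## 5. An application to well-posedness

Part (i) of theorem 4.1 applies to every optimum of $(P)$, whether or not it is a cluster point of approximating optima. This gives a converse to the termination theorem.

**Corollary 5.1.** Suppose that assumptions (1)–(3) hold and $a_n\to0$. Then the algorithm terminates for every compact $Q\subseteq T$ and every $\delta>0$ if and only if $X^*$ is a singleton.

*Proof.* Sufficiency is theorem 4.1(ii). If $x,y\in X^*$ differ at $t$, then theorem 4.1(i) excludes termination for $Q=\{t\}$ and $\delta=d(x(t),y(t))$. □

Theorem 4.7 of [13] assumes that $X^*$ is a singleton. The abstract and introduction of [13] announce the algorithm under the weaker condition that $\limsup X_i^*$ is a singleton. That condition gives policy convergence, by theorem 3.1(ii), but the next example shows that it does not give a finite algorithm. The device of altering the data beyond the stopping index is familiar from the study of forecast horizons (cf. Cheevaprawatdomrong et al. [4], Lortz et al. [9]).

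**Example 5.2** (Two actions, one cluster point). Let $T=Q$ be a single point, $A=\{0,1\}\subseteq\mathbb R$, $I=\mathbb N$ and $\delta=1/2$. Identify strategies with actions, and take $Y=X=X_n=\{0,1\}$. Set

$$c\equiv0,\qquad c_n(0)=-\frac2n,\qquad c_n(1)=-\frac1n,\qquad a_n=\frac2n.$$

Assumptions (1)–(3) hold, $a_n\to0$, and $X_n^*=\{0\}$ for all $n$. However, $X^*=\{0,1\}$, so by theorem 4.1(i) the Stopping Rule never holds.

Changing the rule does not help. Consider any deterministic procedure that stops on this instance after reading only $(P_n)$ and $a_n$ for $n\le m$. Form a second instance by replacing $c$, and each $c_n$ with $n>m$, by the function $c'$ given by

$$c'(0)=0,\qquad c'(1)=-\frac1m.$$

The costs are still non-decreasing in $n$. The error in optimal value is now $2/n-1/m$ for $n\le m$ and zero for $n>m$, so the same $a_n$ satisfy assumption (3). The set $\limsup_nX_n^*$ is $\{0\}$ in the first instance and $\{1\}$ in the second. The procedure returns the same action in both, so in one of them it misses the unique cluster point by more than $\delta$.
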